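# Making Logged Data On-policy by Balanced Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample mean of the rewards is the simplest estimator of the value of a policy, but it requires on-policy data. This paper studies whether data logged under other, unknown policies can be completed by further interaction so that the pooled sample is on-policy. Existing guarantees for this strategy are limited to finite state spaces and do not determine how much logged data can be reused. For continuous states, we propose a sampler that ignores the rewards and fits no transition model, value function or importance weight. We show that the unweighted mean of all rewards, old and new, attains the semiparametric efficiency bound of an on-policy sample of the pooled size. Beyond regularity of the dynamics, two conditions are needed. The logged fraction must be below the reciprocal of the largest behavior-to-target density ratio, and the action contrasts of the Q-function must have smoothness above half the state dimension. Both thresholds are sharp. Above the first, no sampler makes the mean consistent for all rewards. Below the second, no sampler and estimator can gain first-order accuracy from the log in the worst case.

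## 1 Introduction

In reinforcement learning, a data set is called on-policy when its state-action distribution matches the one induced by the target policy. Such data allow the policy value to be estimated by a plain average. They are also costly, since observations from earlier policies are usually discarded whenever the target changes.

Zhong et al. (2022) pointed out that on-policy data need not come from on-policy sampling. An agent can keep its old observations and favor the actions that they under-represent. Corrado and Hanna (2023) developed this idea for policy gradient methods. We call the task *on-policy completion*. Both papers use it with continuous states, but their guarantees concern a tabular rule. They leave open whether completion can be guaranteed when no state is visited twice, how large the log can be, and whether a logged observation is then worth as much as a fresh one.

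This paper answers these questions for ergodic Markov decision processes (MDPs) with continuous transition densities. The main difficulty is that a large log carries an imbalance proportional to the sample size. The agent can cancel it only at the states that it visits, and each correction changes where it goes next. We release the logged imbalance gradually, on a separate clock in each region of the state space. A potential argument keeps the released part small, and a conservation argument shows that every clock finishes within the budget.

Our theoretical contributions are as follows. Let $N$ be the pooled sample size, $d$ the state dimension, and $\beta$ the smoothness of the action contrasts of the Q-function. The pooled mean differs from an oracle estimator that knows the Q-function by at most $N^{-\min(\beta/d,1)}$, up to logarithms. It is therefore efficient when $\beta>d/2$. The logging rule may be unknown, discontinuous and history dependent.

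We also determine the limits of completion. Suppose a fraction $\alpha$ of the data comes from a stationary behavior policy, and let $\Gamma_b$ be the largest ratio of its state-action density to that of the target. Completion succeeds when $\alpha\Gamma_b<1$ and is impossible when $\alpha\Gamma_b>1$. This ratio is the reverse of the usual concentrability coefficient, so the log need not cover the target policy. Finally, when $\beta<d/2$, the worst-case risk of every procedure is at least the efficiency bound for the new observations alone.

Section 2 gives the setting and reviews related methods. Section 3 describes the sampler, and Section 4 states the results. All proofs are in the Supplementary Material that follows.

## 2 On-policy Completion in Markov Decision Processes

### 2.1 Setting and Notation

The state space is $\mathcal S=\mathcal X\times[0,1]^d$, where $\mathcal X$ is finite and $d\ge1$. The action space $\mathcal A$ is finite. Densities on $\mathcal S$ are taken with respect to the uniform probability measure, and integrals over $\mathcal S\times\mathcal A$ include a sum over actions. We observe pairs $Z_t=(S_t,A_t)$ and rewards $R_t$ for $t=1,\dots,N$, starting from an arbitrary $Z_0$. Let $\mathcal F_t$ be the history up to and including $Z_t$, before $R_t$ is drawn.

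**Assumption 1.** Given $\mathcal F_t$, the law of $(R_t,S_{t+1})$ is a fixed function of $Z_t$. The next state has a density $p(s'\mid s,a)\le\bar p$ that is continuous in $(s,s')$. The moment $\mathbb E(R_t^4\mid Z_t)$ is bounded.

Let $\pi$ be the known target policy. Write $p_\pi^{(k)}(\cdot\mid z)$ for the density of $S_{t+k}$ given $Z_t=z$ when later actions follow $\pi$.

**Assumption 2.** The policy $\pi(a\mid s)$ is continuous in $s$ and at least $\pi_{\min}>0$. For some $m\ge1$ and $\kappa>0$,
$$\frac1m\sum_{k=1}^m p_\pi^{(k)}(s'\mid z)\ge\kappa\qquad\text{for all }z,s'.$$

Assumption 2 permits periodic chains and transition densities that vanish on large sets. An episodic problem with horizon $H$ is covered by placing the step index in $\mathcal X$ and restarting after step $H$. One can then take $m=2H$, provided the state densities under $\pi$ are bounded below at each step. An irreducible finite MDP is covered by appending an independent uniform coordinate.

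By Lemma S1, the target chain has a unique stationary density $\mu$, which is continuous and satisfies $\kappa\le\mu\le\bar p$. Put $\nu(s,a)=\mu(s)\pi(a\mid s)$ and $r(z)=\mathbb E(R_t\mid Z_t=z)$. The policy value is $\theta=\int r\nu$.

The first $n_0$ actions form the log and are outside our control. We choose the remaining $N-n_0$ actions and report
$$\hat\theta=\frac1N\sum_{t=1}^N R_t .\tag{1}$$

Let $P^\pi$ be the state transition operator under $\pi$. Lemma S1 gives a bounded solution $V$ of $V-P^\pi V=\sum_a\pi(a\mid\cdot)r(\cdot,a)-\theta$. Define
$$Q(z)=r(z)-\theta+\int V(s')p(s'\mid z)\,ds',\qquad \delta_t=R_t-\theta+V(S_{t+1})-Q(Z_t).$$
Then $V(s)=\sum_a\pi(a\mid s)Q(s,a)$ and $\mathbb E(\delta_t\mid\mathcal F_t)=0$. Summing the definition of $\delta_t$ gives
$$\hat\theta-\theta=\frac1N\sum_{t=1}^N\delta_t+\frac1N\sum_{t=1}^N\{Q(Z_t)-V(S_t)\}+\frac{V(S_1)-V(S_{N+1})}N.\tag{2}$$
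The first term is the noise of the environment. It is the error of an oracle that knows $Q$ and subtracts the other two terms. Set
$$\sigma^2(z)=\mathbb E(\delta_t^2\mid Z_t=z),\qquad \sigma^2=\int\sigma^2(z)\nu(z)\,dz.$$
This is the semiparametric efficiency bound for on-policy data; see Liao et al. (2022) and Theorem 3 below.

### 2.2 Existing Sampling and Correction Methods

If the new actions are simply drawn from $\pi$, the second term in (2) generally has a bias of order $n_0/N$. Even without a log, it adds $\int(Q-V)^2\nu$ to the asymptotic variance. Three groups of methods address errors of this kind.

The first group corrects the data after collection. Examples are importance sampling with an estimated behavior policy (Hanna et al., 2019) and doubly robust estimation (Kallus and Uehara, 2022; Liao et al., 2022). These methods fit weights, value functions or both. Our goal is a data set that needs no correction.

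The second group adapts the actions. Zhong et al. (2022) analyze the rule that takes the most under-sampled action in a finite, fixed-horizon MDP. They show that its sampling error vanishes faster than under independent sampling. The guarantee of Corrado and Hanna (2023) concerns the same rule. Related count-based schemes for discrete Markov chains are rotor walks (Holroyd and Propp, 2010) and self-avoiding walks (Ding and Anantharam, 2026). All of these analyses use repeated visits to individual states.

The third group is online discrepancy minimization. Dwivedi et al. (2019) and Ezeunala et al. (2026) balance Haar coefficients by thinning independent samples. Bansal et al. (2020) combine Haar functions with the hyperbolic cosine potential of Spencer (1977), and we use the same combination of a potential and an orthogonal dictionary. These wavelet methods start from zero imbalance and receive inputs that do not depend on past decisions. Neither property holds in our problem.

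## 3 Balanced Completion

### 3.1 Multiscale Action Balance

Choose integers $j_0<j_1$ with $2^{dj_0}\asymp\log N$ and $2^{dj_1}\asymp N/\log^5N$. The dyadic cubes of side $2^{-j_0}$ in the components of $\mathcal S$ are called *cells*. There are $K\asymp\log N$ cells, each of volume $1/K$.

Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $d-1$ on every dyadic cube of side $2^{-j}$. We use an orthogonal multiwavelet basis of $\mathcal V_{j_1}$ (Alpert, 1993). Level $j_0$ is a basis of $\mathcal V_{j_0}$ whose members are supported on single cells, and it includes the cell indicators. Level $j>j_0$ is a basis of $\mathcal V_j\ominus\mathcal V_{j-1}$ whose members are supported on single cubes of side $2^{-(j-1)}$. All members $\phi$ are translates and dilates of finitely many fixed functions, scaled so that $\|\phi\|_\infty=1$.

Fix a reference action $a_0$. For $l=(\phi,a')$ with $a'\ne a_0$, define
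$$\psi_l(s,a)=\phi(s)\{\mathbf 1(a=a')-\pi(a'\mid s)\}.$$
Let $v_l$ be the volume of the cube supporting $\phi$, and let $c(l)$ be the cell containing it. Each feature has mean zero under $\pi(\cdot\mid s)$. To remove the second term in (2), we seek to make all the sums $\sum_{t\le N}\psi_l(Z_t)$ small.

### 3.2 Inherited Imbalance

Let $b_t(a\mid s)$ be the probability that $A_t=a$ given $\mathcal F_{t-1}$ and $S_t=s$. The *intensity* of the log is
$$\rho(s,a)=\sum_{t=1}^{n_0}p(s\mid Z_{t-1})\,b_t(a\mid s).\tag{3}$$
New observations can only add mass, so the log should fit under $N\nu$. We require this with a fixed slack $\varepsilon\in(0,1/2)$.

**Assumption 3.** With probability at least $1-N^{-2}$, we have $\rho\le(1-2\varepsilon)N\nu$ almost everywhere.

The assumption implies $n_0\le(1-2\varepsilon)N$. It imposes no smoothness on $b_t$, and the sampler knows neither $\rho$ nor $\nu$.

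The missing data should have intensity $N\nu-\rho$. One could estimate this function and follow the corresponding policy, but the estimation error would pass into (1). We instead use a crude estimate only to decide how fast the logged imbalance is released in each cell.

### 3.3 Release by Local Quotas

**Algorithm 1.** The inputs are the log, $\pi$, $N$ and $\varepsilon$. Set $\eta=1/\log^2N$.

1. *Pilot.* Follow $\pi$ until time $n_1=n_0+\lceil\log^4N\rceil$. Let $\hat\mu_c$ be the fraction of pilot states in cell $c$.

2. *Quotas.* Compute $Y_c=\sum_{t\le n_1}\mathbf 1(S_t\in c)$, $\Psi_l=\sum_{t\le n_1}\psi_l(Z_t)$ and
$$x_c=\max\{1,\ \lceil(1-\varepsilon)N\hat\mu_c\rceil-Y_c\}.$$

3. *Sampling.* For $t=n_1,\dots,N-1$, let $X_{c,t}$ count the visits to $c$ during $(n_1,t]$, and put
$$\lambda_{c,t}=\min\{1,X_{c,t}/x_c\},\qquad D_{l,t}=\sum_{n_1<i\le t}\psi_l(Z_i)+\lambda_{c(l),t}\Psi_l,$$
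$$u_t(s,a)=\sum_l\sinh(\eta D_{l,t})\,\psi_l(s,a).$$
After observing $S_{t+1}$, draw $A_{t+1}$ from $\pi$ with probability $\varepsilon/2$. Otherwise take a minimizer of $u_t(S_{t+1},\cdot)$.

Each of the first $x_c$ visits to a cell releases an equal share of its logged imbalance. Once the quota is met, $D_{l,t}$ is the imbalance of the whole pooled sample. Only $O(\log N)$ features are nonzero at a given state, and $D_{l,t}$ can be formed when needed. A sampling step therefore takes $O(\log N)$ operations for fixed $d$ and $|\mathcal A|$.

## 4 Theoretical Results

Constants $C$ and deterministic $o(1)$ terms depend only on $d$, $|\mathcal X|$, $|\mathcal A|$, $\varepsilon$, the constants in the assumptions and in the choice of $j_0,j_1$, and the moduli of continuity of $p$ and $\pi$. We do not optimize this dependence, which may be exponential in $m$ and $d$.

We write $\|\cdot\|_\beta$ for the Hölder norm on the components of $\mathcal S$. It bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

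### 4.1 Balance of the Pooled Data

Let $N_{c,a}$ be the number of times $t\le N$ with $S_t\in c$ and $A_t=a$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For all large $N$, with probability at least $1-2N^{-2}$, Algorithm 1 meets every quota and the following statements hold.*

*(i)* $\max_l\big|\sum_{t\le N}\psi_l(Z_t)\big|\le C\log^3N$.

*(ii)* $KN_{c,a}/N=\nu(s,a)+o(1)$, *uniformly over $c$, $s\in c$ and $a$.*

*(iii) For all $\beta>0$ and all functions $q$ with $\max_a\|q(\cdot,a)-q(\cdot,a_0)\|_\beta\le1$,*
$$\Big|\frac1N\sum_{t=1}^N\Big\{q(Z_t)-\sum_a\pi(a\mid S_t)q(S_t,a)\Big\}\Big|\le C_\beta\,N^{-\min(\beta/d,1)}\log^5N .$$

Thus an imbalance of order $N$ is reduced to a polylogarithmic one. Part (ii) shows that the state distribution is repaired as well, although the features measure only the imbalance of the actions.

### 4.2 Efficiency of the Pooled Mean

**Assumption 4.** For some $\beta>0$ and $L<\infty$, we have $\max_a\|Q(\cdot,a)-Q(\cdot,a_0)\|_\beta\le L$.

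This holds if $r(\cdot,a)$ and $p(s'\mid\cdot,a)$ have uniformly bounded Hölder norms. The algorithm does not use $\beta$ or $L$.

**Theorem 2.** *Suppose Assumptions 1–4 hold. For all large $N$, Algorithm 1 satisfies*
$$\Big\{\mathbb E\Big(\hat\theta-\theta-\frac1N\sum_{t=1}^N\delta_t\Big)^2\Big\}^{1/2}\le C\,N^{-\min(\beta/d,1)}\log^5N.\tag{4}$$
*If $\beta>d/2$, then*
$$\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)\qquad\text{and}\qquad N\,\mathbb E(\hat\theta-\theta)^2\to\sigma^2.$$

The normalization is the pooled size $N$, so logged observations count in full. Since the sampler never reads the rewards, the same data set is efficient for every reward that satisfies the assumptions.

The next result shows that $\sigma^2$ remains the right benchmark under adaptive sampling. Call a sequence of data collection rules *asymptotically on-policy* if $N^{-1}\sum_tf(Z_t)\to\int f\nu$ in probability for every bounded measurable $f$. The proof of Theorem 2 shows that Algorithm 1 has this property.

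For $h\in\mathbb R$, multiply the conditional law of $(R_t,S_{t+1})$ by $1+h\delta_t/\sqrt N$, leaving the action rules unchanged. Denote the resulting expectation and policy value by $\mathbb E_h$ and $\theta_h$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the rewards are bounded and $\sigma>0$. For any asymptotically on-policy rules and any estimators $\tilde\theta$,*
$$\sup_{F\subset\mathbb R\ \mathrm{finite}}\ \liminf_{N\to\infty}\ \max_{h\in F}\ N\,\mathbb E_h(\tilde\theta-\theta_h)^2\ge\sigma^2 .$$

Theorem 3 does not cover designs that deliberately end with off-policy data in order to serve one particular reward.

### 4.3 The Largest Admissible Log

Suppose the log follows a stationary policy $b$ whose chain satisfies the Doeblin condition of Lemma S1. Let $\nu_b$ be its stationary state-action density, and put $\Gamma_b=\operatorname{ess\,sup}\nu_b/\nu$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $n_0/N\to\alpha$.*

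*(i) If $\alpha\Gamma_b<1$, then Assumption 3 holds for every $\varepsilon<(1-\alpha\Gamma_b)/2$ and all large $N$. Hence Theorem 1 applies, as does Theorem 2 under Assumption 4.*

*(ii) If $\alpha\Gamma_b>1$, then there are an infinitely differentiable reward function with values in $[0,1]$ and a number $c_0>0$ such that $\Pr(\hat\theta\ge\theta+c_0)\to1$ under every sampler, including one that knows the MDP.*

Completion can also be repeated as the target changes, which is the situation in on-policy learning.

**Corollary 1.** *Suppose Assumption 1 holds and the fixed policies $\pi_1,\dots,\pi_k$ satisfy Assumption 2, with stationary state-action densities $\nu_1,\dots,\nu_k$. Put*
$$\Gamma_i=\sup\nu_i/\nu_{i+1},\qquad N_{i+1}=\lceil\Gamma_iN_i/(1-2\varepsilon)\rceil.$$
*At stage $i$, run Algorithm 1 with target $\pi_i$ up to time $N_i$, treating all earlier data as the log. Use the same dictionary at every stage. As $N_1\to\infty$, with probability $1-O(N_1^{-2})$, statements (i)–(iii) of Theorem 1 hold at every stage. The conclusions of Theorem 2 hold for each $\pi_i$ that satisfies Assumption 4.*

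Suppose $\sum_i\log\Gamma_i\le\Lambda$ and take $\varepsilon=1/(4k)$. Then $N_k\le2e^\Lambda N_1$ for large $N_1$, whereas a fresh sample for each policy would cost $kN_1$. The cost is governed by the length of the path of policies and not by the number of updates.

### 4.4 Necessity of the Smoothness Condition

The threshold $d/2$ is already present in contextual bandits. Fix $\alpha,\tau\in(0,1)$ with $\alpha(1+\tau)<1$, and let $n_0/N\to\alpha$. Let $\mathcal M_\beta$ be the following class of problems.

- The spaces are $\mathcal S=[0,1]^d$ and $\mathcal A=\{-1,1\}$, with $p\equiv1$ and $\pi\equiv1/2$.
- Rewards equal $r(Z_t)$ plus independent standard normal noise, where $\max_a\|r(\cdot,a)\|_\beta\le1$.
- The log follows an unknown stationary policy $b$ with $|b-1/2|\le\tau/2$.

**Theorem 5.** *(i) If $\beta>d/2$ and $\varepsilon<\{1-\alpha(1+\tau)\}/2$, then Algorithm 1 satisfies*
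$$\sup_{\mathcal M_\beta}\Big|\frac{N\,\mathbb E(\hat\theta-\theta)^2}{\sigma^2}-1\Big|\to0.$$

*(ii) If $\beta<d/2$, then every sampler, including one that reads the rewards, and every estimator $\tilde\theta$ satisfy*
$$\liminf_{N\to\infty}\ \sup_{\mathcal M_\beta}\ \frac{(N-n_0)\,\mathbb E(\tilde\theta-\theta)^2}{\sigma^2}\ge1 .$$

The effective sample size is thus $N$ above the threshold and at most $N-n_0$ below it. Our results do not settle the boundary cases $\beta=d/2$ and $\alpha\Gamma_b=1$.

---

# Supplementary Material

For a function $f$ on $\mathcal S\times\mathcal A$ and a function $e$ on $\mathcal S$, write
$$f_S(s)=\sum_af(s,a),\qquad (fP)(s')=\int f(z)p(s'\mid z)\,dz,\qquad eP^\pi=(e\pi)P.$$
Error terms attached to functions are uniform in their arguments, and $N$ is taken large. Since the cell diameters vanish, $p$, $\pi$, $\mu$ and $\nu$ vary by $o(1)$ when a state argument moves within a cell.

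We use Freedman's (1975) inequality in the following form. A martingale started at zero, with increments bounded by $B$ and total conditional variance at most $w$, exceeds $\sqrt{2wx}+2Bx/3$ in absolute value with probability at most $2e^{-x}$.

## S1 Proof for Section 4.1

The proof of Theorem 1 has four steps. We bound the speed of release, show that the released imbalance stays small, show that every quota is met, and pass from features to smooth functions.

**Step 1: the log and the quotas.** Extend the sum (3) to time $n_1$, which adds $o(N)$ to $\rho$. Let $Y_{c,a}$ count the visits to $c\times\{a\}$ up to time $n_1$. There is an event $\mathcal E\in\mathcal F_{n_1}$ of probability at least $1-N^{-2}-N^{-3}$ on which, for all $c$, $s\in c$, $a$ and $l$,
$$0\le\rho\le\{1-2\varepsilon+o(1)\}N\nu\quad\text{a.e.},\tag{S1}$$
$$K\hat\mu_c=\mu(s)+o(1),\quad KY_c=\rho_S(s)+o(N),\quad KY_{c,a}=K\!\int_c\rho(s',a)\,ds'+o(N),\tag{S2}$$
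$$\Big|\Psi_l-\int\rho\psi_l\Big|\le CNv_l/\log^2N.\tag{S3}$$

Indeed, (S1) follows from Assumption 3 and $\nu\ge\kappa\pi_{\min}$. Lemma S1(c) bounds the error of $\hat\mu_c$ by $C\log^{-3/2}N=o(1/K)$. The counts differ from the corresponding integrals of $\rho$ by martingales of size $O(\sqrt{N\log N})$, and $\rho_S=\sum_tp(\cdot\mid Z_{t-1})$ varies by $o(N)$ on a cell. This gives (S2). Finally, $\Psi_l-\int\rho\psi_l$ is a martingale with total conditional variance at most $\bar pNv_l$. Freedman's inequality, the bound $Nv_l\gtrsim\log^5N$ and a union bound over $O(N)$ features give (S3). The rest of the proof uses Assumption 3 only through (S1)–(S3).

On $\mathcal E$, for $s\in c$,
$$Kx_c=(1-\varepsilon)N\mu(s)-\rho_S(s)+o(N)\ge\varepsilon\kappa N/2.\tag{S4}$$
Let $u$ satisfy $\sum_a\pi(a\mid s)u(s,a)=0$, and put $g(s)=-\min_au(s,a)\ge0$. The function $u+g$ is nonnegative and has $\pi$-mean $g$. Therefore, for almost every $s\in c$,
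$$\sum_a\rho(s,a)u(s,a)\le\big[\{1-2\varepsilon+o(1)\}N\mu(s)-\rho_S(s)\big]g(s)=\{Kx_c-\varepsilon N\mu(s)+o(N)\}g(s).$$
Since $Kx_c\le(1-\varepsilon)N\mu(s)+o(N)$ and $\mu\ge\kappa$, we obtain
$$\int_{c\times\mathcal A}\rho u\le(1-\varepsilon)Kx_c\int_cg.\tag{S5}$$

**Step 2: the released imbalance.** Condition on $\mathcal F_{n_1}$ and work on $\mathcal E$. Define
$$\Phi_t=\sum_l\cosh(\eta D_{l,t}),\quad U_t=\sum_lv_l\cosh(\eta D_{l,t}),\quad g_t=-\min_au_t(\cdot,a),\quad T_t=\int g_t.$$
We first claim that
$$U_t\le C(1+T_t)\log N.\tag{S6}$$

Put $y(s,a)=\sum_\phi\sinh(\eta D_{(\phi,a),t})\phi(s)$ for $a\ne a_0$, and $y(s,a_0)=0$. Then $u_t(s,a)=y(s,a)-\sum_{a'}\pi(a'\mid s)y(s,a')$, so
$$g_t(s)\ge\pi_{\min}\{\max_ay(s,a)-\min_ay(s,a)\}\ge\pi_{\min}\max_a|y(s,a)|.$$
Fix an action $a\ne a_0$ and a level. Integrate $y(\cdot,a)$ against $\sum_\phi\operatorname{sign}(D_{(\phi,a),t})\phi$, where the sum runs over that level. This test function is bounded by $C$. By orthogonality and $\int\phi^2\gtrsim v_l$, the sum of $v_l|\sinh(\eta D_{l,t})|$ over that level and action is at most $CT_t$. There are $O(\log N)$ levels, $\sum_lv_l\le C\log N$, and $\cosh\le1+|\sinh|$. This proves (S6).

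The increment of $D_{l,t}$, with $c=c(l)$, is
$$\Delta_l=\psi_l(Z_{t+1})+\mathbf 1(S_{t+1}\in c,\ X_{c,t}<x_c)\,\Psi_l/x_c .$$
By (S1), (S3) and (S4), $|\Psi_l|/x_c\le CKv_l\le C$. Hence $|\Delta_l|\le C$ and
$$\mathbb E(\Delta_l^2\mid\mathcal F_t)\le2\bar pv_l+2(\bar p/K)(CKv_l)^2\le Cv_l .$$

Write $p_t=p(\cdot\mid Z_t)$. The action rule gives
$$\mathbb E\{u_t(Z_{t+1})\mid\mathcal F_t\}=-(1-\varepsilon/2)\int p_tg_t.$$
By (S3)–(S5), the release in cell $c$ contributes to $\sum_l\sinh(\eta D_{l,t})\mathbb E(\Delta_l\mid\mathcal F_t)$ at most
$$(1-\varepsilon)\Big(K\int_cp_t\Big)\int_cg_t+\frac C{\log^2N}\sum_{l:\,c(l)=c}v_l|\sinh(\eta D_{l,t})|.$$
This bound is nonnegative, so it also holds after the quota of $c$ is met. Moreover, $K\int_cp_t=p_t(s)+o(1)$ for $s\in c$.

Now use $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$ for $|y|\le1/2$. Together with (S6) and $\eta=\log^{-2}N$, the preceding bounds yield
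$$\mathbb E(\Phi_{t+1}-\Phi_t\mid\mathcal F_t)\le\eta\Big\{-\frac\varepsilon2\int p_tg_t+o(1)(1+T_t)\Big\}.\tag{S7}$$

The density $p_t$ may vanish where $g_t$ is large, so we add $m$ consecutive steps. Since $|\Delta_l|\le C$,
$$\|g_{t+1}-g_t\|_1\le C\eta U_t=o(1)(1+T_t).$$
Thus $\|g_{t+k}-g_t\|_1\le o(1)(1+T_t)$ for $k\le m$. Each action has conditional probability at least $(\varepsilon/2)\pi(a\mid s)$, so Assumption 2 gives
$$\mathbb E\Big(\sum_{k=0}^{m-1}\int p_{t+k}\,g_t\Bigm|\mathcal F_t\Big)=\mathbb E\Big(\sum_{k=1}^mg_t(S_{t+k})\Bigm|\mathcal F_t\Big)\ge(\varepsilon/2)^{m-1}m\kappa\,T_t .$$
Summing (S7), we find for $t+m\le N$ that
$$\mathbb E(\Phi_{t+m}-\Phi_t\mid\mathcal F_t)\le\eta\{-(\varepsilon/2)^mm\kappa T_t+o(1)(1+T_t)\}\le1 .$$

The initial value $\Phi_{n_1}$ is the number of features. Hence $\mathbb E(\Phi_t\mid\mathcal F_{n_1})\le CN$ at the last time $t\le N$ of the form $n_1+im$. The remaining steps change each $D_{l,t}$ by at most $Cm$. By Markov's inequality, with conditional probability at least $1-N^{-3}$,
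$$\max_l|D_{l,N}|\le C\eta^{-1}\log N=C\log^3N.\tag{S8}$$

**Step 3: every quota is met.** For $s\in c$, let $X(s,a)$ be $K$ times the number of visits to $c\times\{a\}$ during $(n_1,N]$, and let $Y(s,a)=KY_{c,a}$.

Over either time interval, the number of visits to $c$ differs from $\sum_t\int_cp(s'\mid Z_{t-1})\,ds'$ by a martingale with bounded increments. Shifting the time index changes this sum by at most one. Continuity of $p$ then shows that, outside an event of probability $N^{-3}$,
$$X_S-XP=o(N),\qquad Y_S-YP=o(N).\tag{S9}$$
In particular, $X$ and $Y$ are $O(N)$. From now on we argue deterministically on the event where $\mathcal E$, (S8) and (S9) hold. Its probability is at least $1-2N^{-2}$.

For $s\in c$, define
$$\zeta=(1-\varepsilon)N\nu-Y,\qquad\lambda(s)=\lambda_{c,N},\qquad e(s)=K(X_{c,N}-x_c)_+ .$$
By (S1), (S2) and (S4), we have $0\le\zeta\le N\nu$ and $\zeta_S=Kx_c+o(N)$. It follows that $X_S=\lambda\zeta_S+e+o(N)$.

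Apply (S8) to the cell indicators, and recover the reference action by summation. This gives $X+\lambda Y=\pi(X_S+\lambda Y_S)+o(N)$. Since $\zeta+Y=\pi(\zeta_S+Y_S)$, we conclude that
$$X-\zeta=e\pi-f+o(N),\qquad\text{where }f=(1-\lambda)\zeta\ge0.\tag{S10}$$
The left side has integral $\varepsilon N$. Hence $\bar e=\int e$ is at least $\varepsilon N-o(N)$. By (S9), (S10) and $\nu P=\mu$,
$$e-eP^\pi=f_S-fP+o(N).\tag{S11}$$

Let $\mathcal O$ be the union of the cells whose quota is not met. Then $e$ vanishes on $\mathcal O$, and $f$ vanishes outside $\mathcal O$. Integrating (S11) over $\mathcal O$ gives
$$\int_{\mathcal O}eP^\pi+\int_{\mathcal O^c}fP=o(N).$$
Both terms are nonnegative. Also, $e-eP^\pi$ equals $-eP^\pi$ on $\mathcal O$ and $-fP+o(N)$ on $\mathcal O^c$. Therefore $\|e-eP^\pi\|_1=o(N)$, and Lemma S1(a) implies
$$\|e-\bar e\mu\|_1=o(N).$$

Restricting this integral to $\mathcal O$ shows that $\int_{\mathcal O}\mu=o(1)$. Hence $\|f\|_1\le N\int_{\mathcal O}\mu=o(N)$. Because $p$ is bounded, these two $L^1$ estimates give the uniform estimates
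$$eP^\pi=\bar e\mu+o(N),\qquad fP=o(N).$$
At any $s\in\mathcal O$, equation (S11) would now read $0\le f_S(s)=-\bar e\mu(s)+o(N)<0$. Thus $\mathcal O$ is empty.

It follows that $\lambda\equiv1$, and (S8) is statement (i). Also $f=0$, so $\bar e=\varepsilon N+o(N)$ by (S10) and $e=\varepsilon N\mu+o(N)$ by (S11). Then (S10) gives $X+Y=N\nu+o(N)$, which is statement (ii).

**Step 4: smooth functions.** By the embedding of Hölder spaces, we may assume $\beta\le d$. Put $q_a=q(\cdot,a)-q(\cdot,a_0)$. The summand in (iii) equals
$$\sum_{a\ne a_0}q_a(S_t)\{\mathbf 1(A_t=a)-\pi(a\mid S_t)\}.$$
Expand the orthogonal projection of $q_a$ onto $\mathcal V_{j_1}$ in the dictionary. Its $O(K)$ coefficients at level $j_0$ are bounded. A basis function at level $j>j_0$ is orthogonal to the local Taylor polynomial of $q_a$, so each of the $O(2^{dj})$ coefficients at that level is $O(2^{-j\beta})$. Local polynomial projection is bounded in the supremum norm, so the remainder is $O(2^{-j_1\beta})$. By (i), the sum over $t$ is at most
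$$C\log^3N\Big(K+\sum_{j=j_0+1}^{j_1}2^{j(d-\beta)}\Big)+CN2^{-j_1\beta}\le CN^{1-\beta/d}\log^5N$$
in absolute value. This proves (iii). ∎

## S2 Proofs for Section 4.2

**Proof of Theorem 2.** Apply Theorem 1(iii) to $Q/L$ in (2). The second term of (2) is always bounded, the exceptional event has probability at most $2N^{-2}$, and the third term is $O(1/N)$. This proves (4).

By Theorem 1(ii), $N^{-1}\sum_tf(Z_t)\to\int f\nu$ in probability for continuous $f$. For any $f$ and $f'$, we have $\mathbb E|f(Z_t)-f'(Z_t)|\le\bar p\|f-f'\|_1$. Approximation in $L^1$ therefore extends the convergence to all bounded measurable $f$.

In particular, $N^{-1}\sum_t\sigma^2(Z_t)\to\sigma^2$ in probability and in mean. The fourth moments of $\delta_t$ are bounded, so Lindeberg's condition holds. The martingale central limit theorem (Hall and Heyde, 1980) gives $N^{-1/2}\sum_t\delta_t\to\mathcal N(0,\sigma^2)$ in distribution. Orthogonality of the increments gives $N^{-1}\mathbb E(\sum_t\delta_t)^2\to\sigma^2$. When $\beta>d/2$, the right side of (4) is $o(N^{-1/2})$, and both conclusions follow. ∎

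**Proof of Theorem 3.** The action probabilities cancel in the likelihood ratio. Since $\delta_t$ is bounded and the rules are asymptotically on-policy, $N^{-1}\sum_t\delta_t^2\to\sigma^2$ in probability. The log-likelihood ratio is thus
$$\sum_t\log(1+h\delta_t/\sqrt N)=hN^{-1/2}\sum_t\delta_t-h^2\sigma^2/2+o_p(1).$$
As in the previous proof, $N^{-1/2}\sum_t\delta_t$ tends to $\mathcal N(0,\sigma^2)$. The family is therefore locally asymptotically normal with information $\sigma^2$.

For large $N$, the perturbed target chain satisfies the Doeblin condition and has a stationary density $\mu_h$. Lemma S1(a) gives $\|\mu_h-\mu\|_1=O(N^{-1/2})$. Computing the stationary mean of $\delta_t$ in that chain in two ways, we get
$$\theta_h-\theta=\frac h{\sqrt N}\int\sigma^2(z)\,(\mu_h\pi)(z)\,dz=\frac{h\sigma^2+o(1)}{\sqrt N}.$$
For a locally asymptotically normal family with information $I$ and a parameter with derivative $\dot\theta$, the local asymptotic minimax theorem bounds the risk in the statement below by $\dot\theta^2/I$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here $\dot\theta=I=\sigma^2$. ∎

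## S3 Proofs for Section 4.3

**Proof of Theorem 4.** Let $\mu_b$ be the stationary state density under $b$. Choose one point $s$ in each cell, and apply Lemma S1(c) to the function $z\mapsto p(s\mid z)$. By continuity, with probability at least $1-N^{-2}$,
$$\sum_{t\le n_0}p(s\mid Z_{t-1})=n_0\mu_b(s)+o(N)\qquad\text{for all }s.$$
On this event, $\rho\le\{\alpha\Gamma_b+o(1)\}N\nu$ almost everywhere. This proves (i).

If $\alpha\Gamma_b>1$, the set $\{\alpha\nu_b>\nu\}$ has positive measure. Approximating its indicator in $L^1$, we obtain a smooth $r$ with values in $[0,1]$ such that $\alpha\int r\nu_b>\int r\nu$. Take $R_t=r(Z_t)$. Whatever the later actions are,
$$\hat\theta\ge\frac1N\sum_{t\le n_0}r(Z_t),$$
and the right side tends in probability to $\alpha\int r\nu_b>\theta$. This proves (ii). ∎

**Proof of Corollary 1.** All the $N_i$ have the same order, so one dictionary meets the requirements of Section 3.1 at every stage. The first stage has an empty log. Suppose the conclusions hold at stage $i$, and put $N=N_{i+1}$. It suffices to verify (S1)–(S3) for a suitable $\rho$. Take
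$$\rho(s,a)=\pi_i(a\mid s)\sum_{t\le N_i}p(s\mid Z_{t-1}),$$
and add the intensity of the new pilot, which is handled as in Step 1.

By Theorem 1(ii) at stage $i$ and the continuity of $p$, we have $\rho=N_i\nu_i+o(N)$. The definition of $N_{i+1}$ then gives (S1). The first two relations in (S2) hold as before, because $\rho_S$ is still the intensity of the states. The third follows from Theorem 1(ii).

For (S3), a feature of stage $i+1$ can be written as
$$\psi_l^{(i+1)}(s,a)=\psi_l^{(i)}(s,a)+\phi(s)\{\pi_i(a'\mid s)-\pi_{i+1}(a'\mid s)\}.$$
The first term integrates to zero against the displayed $\rho$. Its sum over $t\le N_i$ is $O(\log^3N)=O(Nv_l/\log^2N)$. The second term depends only on the state, so Freedman's inequality applies to it as in Step 1. This gives (S3). Steps 2–4 and the proof of Theorem 2 now apply at stage $i+1$. ∎

## S4 Proof for Section 4.4

**Proof of Theorem 5.** For (i), we have $\rho=n_0b\le n_0(1+\tau)\nu$. Hence Assumptions 1–4 hold with common constants throughout $\mathcal M_\beta$. In each problem, $\sigma^2(z)$ is constant in $z$ and lies in $[1,C]$. Thus $\mathbb E(\sum_t\delta_t)^2=N\sigma^2$, and (4) gives the claim.

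For (ii), we align rough perturbations of the behavior policy and the reward, a device from Robins et al. (2009).

*Construction.* Let $\varphi$ be smooth, nonzero and supported in $(0,1)^d$, with $0\le\varphi\le1$. Put $w=\int\varphi^2$ and $I=\int\varphi^4/w^2$. Choose $\iota>0$ with $(1+\iota)\beta/d<1/2$, and divide $[0,1]^d$ into $M\asymp N^{1+\iota}$ equal cubes. Let $\varphi_M$ be a dilated copy of $\varphi$ on every cube. Let $\chi$ equal $\varphi_M$ times an independent uniform sign on each cube. For a fixed $B>0$ and $|\theta|\le B/\sqrt N$, set
$$b(a\mid s)=\frac{1+\tau a\chi(s)}2,\qquad r(s,a)=\frac\theta w\Big\{\varphi_M^2(s)-\frac{a\chi(s)}\tau\Big\}.$$
The policy value is $\theta$, and $\sigma^2=1+o(1)$. The Hölder norm of $r$ is $O(N^{-1/2}M^{\beta/d})=o(1)$, so these problems belong to $\mathcal M_\beta$ for large $N$.

Let $\mathbb P_\theta$ be the law of the data, averaged over the signs. Define $\mathbb P'_\theta$ in the same way, except that logged rewards have mean zero and new rewards have mean $\theta\varphi_M^2(S_t)/w$.

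*Comparison of the two laws.* We bound their Kullback–Leibler divergence by the chain rule. First reveal the random seed of the sampler, all $N$ states, and the signs of the cubes containing at least two states. These have the same distribution under both laws. Then reveal the actions and rewards in time order. The conditional law of each action is the same under $\mathbb P_\theta$ and $\mathbb P'_\theta$, so only the rewards contribute.

A reward whose state shares its cube contributes $O(\theta^2)$. The expected number of such states is at most $N^2/M$.

Now consider a state that is alone in its cube. If it is logged, the sign of the cube has conditional mean $\tau A_t\varphi_M(S_t)$ given the action, so the reward has conditional mean zero. If it is new, the sign is independent of everything revealed, including the action. The reward then has conditional mean $\theta\varphi_M^2(S_t)/w$.

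In both cases, the conditional law of the reward under $\mathbb P_\theta$ is its normal law under $\mathbb P'_\theta$ shifted by a random $W$, where $\mathbb EW=0$ and $|W|\le C|\theta|$. With $W'$ an independent copy, the chi-square divergence is $\mathbb Ee^{WW'}-1=O(\theta^4)$. Consequently, uniformly in $\theta$,
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P'_\theta)\le C\theta^2N^2/M+CN\theta^4\to0 .$$
By Pinsker's inequality, the total variation distance also tends to zero.

*The risk bound.* Under $\mathbb P'_\theta$, only the new rewards carry information on $\theta$, and the Fisher information is $(N-n_0)I$. Place the cosine-squared prior on $[-B/\sqrt N,B/\sqrt N]$. Its information is at most $10N/B^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared risk below by the reciprocal of the sum of these two informations.

We may clip $\tilde\theta$ to the support of the prior, so that $N(\tilde\theta-\theta)^2\le4B^2$. The total variation bound then transfers the risk from $\mathbb P'_\theta$ to $\mathbb P_\theta$:
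$$\liminf_{N\to\infty}\ \sup_{\mathcal M_\beta}\ \frac{N\,\mathbb E(\tilde\theta-\theta)^2}{\sigma^2}\ge\frac1{(1-\alpha)I+10/B^2}.$$
Let $B\to\infty$, and let $\varphi$ increase to one on $(0,1)^d$, so that $I\to1$. Since $(N-n_0)/N\to1-\alpha$, this proves (ii). ∎

## S5 Technical Lemma

The following facts are standard. We include a proof to cover periodic chains. A stationary policy $b$ satisfies the *Doeblin condition* if, for some $m\ge1$, $\kappa>0$ and probability measure $\xi$, the kernel $\bar P=m^{-1}\sum_{k=1}^m(P^b)^k$ obeys $\bar P(s,\cdot)\ge\kappa\xi$ for all $s$. Assumption 2 gives this condition for $\pi$, with $\xi$ uniform.

**Lemma S1.** *Under Assumption 1 and the Doeblin condition, there is a unique stationary density $\mu_b$. With $\nu_b=\mu_bb$, the following hold.*

*(a) Every $e\in L^1$ satisfies $\|e-(\int e)\mu_b\|_1\le(m/\kappa)\|e-eP^b\|_1$.*

*(b) For bounded $f$ on $\mathcal S$ with $\int f\mu_b=0$, the equation $W-P^bW=f$ has a solution with $\|W\|_\infty\le2m\|f\|_\infty/\kappa$.*

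*(c) For bounded $f$ on $\mathcal S\times\mathcal A$ and $k$ consecutive steps under $b$ from any start, with probability at least $1-N^{-5}$,*
$$\Big|\sum_tf(Z_t)-k\int f\nu_b\Big|\le C\|f\|_\infty\big(\sqrt{k\log N}+\log N\big).$$

**Proof.** The kernel $\bar P$ contracts signed measures of total mass zero by the factor $1-\kappa$. It therefore has a unique invariant law. That law is invariant for $P^b$, because the two kernels commute. It has the density $\mu_b=\nu_bP$.

For (a), put $e_0=e-(\int e)\mu_b$. Then $\kappa\|e_0\|_1\le\|e_0-e_0\bar P\|_1\le m\|e-eP^b\|_1$.

For (b), the series $W_0=\sum_{i\ge0}\bar P^if$ is bounded by $2\|f\|_\infty/\kappa$ and solves $W_0-\bar PW_0=f$. Take $W=m^{-1}\sum_{k=1}^m\sum_{i=0}^{k-1}(P^b)^iW_0$.

For (c), apply (b) to $\sum_ab(a\mid\cdot)f(\cdot,a)-\int f\nu_b$. The variables $f(Z_t)-\int f\nu_b+W(S_{t+1})-W(S_t)$ are then bounded martingale differences. Freedman's inequality and telescoping complete the proof. ∎
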